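\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathrm H}
\newcommand{\II}{\mathrm I}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\der}{\mathrm D}
\newcommand{\Ps}{\mathrm P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{The limits of improving Wu's logarithmic Sobolev inequality under a spectral gap}
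\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a positive probability measure on $\N^d$ whose birth-death chain, with unit death rate per particle, has Poincar\'e constant at most $K$. We show that Wu's logarithmic Sobolev inequality, relative to the Poisson measure with the same mean, then improves by a factor $1-1/\Lambda$, with $\Lambda$ depending only on $d$ and $K$. For $d=1$ the best $\Lambda$ is asymptotic to $K/4$ as $K\to\infty$. For fixed $K>1$ and large $d$ it lies between constant multiples of $\log d/\log\log d$ and $\log d$. Thus, unlike in the Gaussian setting, the improvement cannot be dimension-free.
\end{abstract}

\maketitle

\section{Introduction}

The constant in the Gaussian logarithmic Sobolev inequality is optimal, but Fathi, Indrei, and Ledoux \cite{FIL} showed that it improves for centered measures which satisfy a Poincar\'e inequality, by a factor that does not depend on the dimension. For the Poisson measure, the role of the logarithmic Sobolev inequality is played by an inequality of Wu \cite{Wu}, which sharpens earlier work of Bobkov and Ledoux \cite{BL}. In this paper we ask how far Wu's inequality improves under a Poincar\'e inequality.

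Let $\N=\{0,1,\ldots\}$, and for $a\in(0,\infty)^d$ let $\pi_a$ be the product Poisson measure on $\N^d$ with mean $a$. Throughout, $\mu$ is a probability measure on $\N^d$ which is positive (it charges every point) and has finite mean $m$. Its \emph{birth rates} are
\[
r_i(x):=\frac{(x_i+1)\mu(x+e_i)}{\mu(x)},\qquad i=1,\ldots,d,
\]
so that $\EE_\mu[r_i]=m_i$. We write $\HH(\cdot|\cdot)$ for relative entropy, and set
\[
\HH(\mu):=\HH(\mu|\pi_m),\qquad \II(\mu):=\sum_{i=1}^d m_i\,\EE_\mu\left[\phi\left(\frac{r_i}{m_i}\right)\right],\qquad \phi(r):=r\log r-r+1 .
\]

\begin{theorem}[Wu's inequality \cite{Wu}]
We have $\HH(\mu)\le\II(\mu)$.
\end{theorem}

When $\II(\mu)<\infty$ we denote the deficit by $\delta(\mu):=\II(\mu)-\HH(\mu)$. Changing the reference measure from $\pi_m$ to $\pi_a$ adds $\HH(\pi_m|\pi_a)$ to both sides of Wu's inequality, so the deficit does not depend on our decision to match the means.

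Aryan, L\'opez-Rivera, and Shenfeld \cite{ALS} found an identity for the deficit, for $d=1$, in terms of the Poisson-F\"ollmer process. They used it to state an additive improvement of Wu's inequality when the density of $\mu$ with respect to a Poisson measure is ultra-log-concave.\footnote{We use their identity, which is reproved below, but not this improvement. Its proof relies on \cite[Lemma 3.6]{ALS}, which asserts that the Poisson semigroup $(\Ps_t)$ preserves ultra-log-concavity. This fails for $f(k)=1/k!$, because $k!\,\Ps_tf(k)=e^{-t}\sum_n\frac{t^n}{n!\,(k+1)\cdots(k+n)}$ is strictly log-convex in $k$ for $t>0$.} Kavvadias \cite{Kav} applied the same method to Yu's thinning lemma \cite{Yu}. Chen and Wang \cite{CW} proved an entropy inequality for ultra-log-concave measures on $\N^d$, from which $\HH(\mu)\le\frac12\II(\mu)$ follows for such measures (see Section \ref{sec:gauss}). All of these improvements rest on convexity.

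We replace convexity by a \textbf{Poincar\'e inequality}. Let $\der_ih(x):=h(x+e_i)-h(x)$ and, with $X\sim\mu$, let
\begin{equation}\label{eq:form}
\cE_\mu(h):=\sum_i\EE_\mu\big[r_i(\der_ih)^2\big]=\sum_i\EE\big[X_i\,(h(X)-h(X-e_i))^2\big].
\end{equation}
This is the Dirichlet form of the $\mu$-reversible birth-death chain in which each particle dies at rate one. We let $C_P(\mu)$ be the least $K$ such that $\Var_\mu[h]\le K\cE_\mu(h)$ for all bounded $h$. Poisson measures have $C_P=1$. For $d=1$, the condition $r(k+1)-r(k)\le\theta<1$ gives $C_P(\mu)\le1/(1-\theta)$ \cite[Theorem 1.1]{CW}. This covers the negative binomial laws, and all measures considered in \cite{ALS}. Unlike convexity, finiteness of $C_P$ also survives multiplication of $\mu$ by any function bounded above and away from zero.

Define $\Lambda(d,K)$ as the least $\Lambda\in[1,\infty]$ such that
\begin{equation}\label{eq:improved}
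\HH(\mu)\le\left(1-\frac1\Lambda\right)\II(\mu),\qquad\text{equivalently}\qquad \delta(\mu)\ge\frac{\II(\mu)}{\Lambda},
\end{equation}
for all $\mu$ on $\N^d$ with $C_P(\mu)\le K$ and $\II(\mu)<\infty$. Note that \eqref{eq:improved} is also a stability estimate, since it gives $\HH(\mu|\pi_m)\le(\Lambda-1)\delta(\mu)$. Our first result is that $\Lambda(d,K)$ is finite. The letters $c,C$ denote positive universal constants, which may change from line to line.

\begin{theorem}[Improvement under a Poincar\'e inequality]\label{thm:upper}
For all $d\ge1$ and $K\ge2$,
\[
\Lambda(d,K)\le CK\left(1+\frac{\log d}{\log K}\right).
\]
\end{theorem}

In the Gaussian setting the corresponding constant is asymptotic to $K/\log K$ in every dimension. The next two results show that neither the gain of $\log K$ nor the independence of the dimension is available for the Poisson measure.

\begin{theorem}[The optimal constant in dimension one]\label{thm:one}
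We have $\Lambda(1,K)\ge(K-2)/4$ for all $K>2$, and
\[
\lim_{K\to\infty}\frac{\Lambda(1,K)}{K}=\frac14 .
\]
\end{theorem}

\begin{theorem}[No dimension-free improvement]\label{thm:lower}
For all $d\ge2$ and $K>1$,
\[
\Lambda(d,K)\ge c\,\frac{(K-1)\log d}{\log\big(2+(K-1)\log d\big)} .
\]
\end{theorem}

In particular, there are non-Poisson measures in growing dimension, with $\limsup C_P(\mu)\le1$, for which $\HH(\mu)/\II(\mu)\to1$. They are obtained by counting the points of a Gaussian cloud with a random center on a flat torus.

\begin{remark}
Taking products with a Poisson measure shows that $\Lambda(d,K)$ is nondecreasing in $d$ for $K\ge1$. Hence, for each $\eps>0$, Theorem \ref{thm:upper} is sharp up to a constant depending on $\eps$ throughout the range $K\ge\max\{2,(\log d)^\eps\}$. For fixed $K$ and large $d$ our two bounds differ by a factor of order $\log\log d$, and we do not close this gap.
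\end{remark}

\subsection*{Organization of paper}
Section \ref{sec:process} collects what we need about the Poisson-F\"ollmer process. Theorems \ref{thm:upper}, \ref{thm:one}, and \ref{thm:lower} are proved in Sections \ref{sec:upper}, \ref{sec:one}, and \ref{sec:lower}, respectively. Section \ref{sec:gauss} explains where the Gaussian argument breaks down.

\section{The Poisson-F\"ollmer process}\label{sec:process}

\subsection{Preliminaries}
We will use the following calculus inequalities, valid for all $s\in\R$:
\begin{equation}\label{eq:calc}
(e^{s/2}-1)^2\le\phi(e^s)\le(2+s_+)(e^{s/2}-1)^2,\qquad s^2e^s\le(2+s_+)\phi(e^s).
\end{equation}
We have $\HH(\pi_b|\pi_a)=\sum_ia_i\phi(b_i/a_i)$. Since $\log(\pi_b/\pi_a)$ is affine, every probability measure $\eta$ with mean $b$ satisfies
\begin{equation}\label{eq:pyth}
\HH(\eta|\pi_a)=\HH(\eta|\pi_b)+\HH(\pi_b|\pi_a).
\end{equation}
The Gibbs variational principle gives, for probability measures $\eta,\eta'$ and $\Theta\ge0$,
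\begin{equation}\label{eq:gibbs}
\EE_\eta[\Theta]\le\HH(\eta|\eta')+\EE_{\eta'}[e^\Theta-1].
\end{equation}

Suppose that $C_P(\mu)\le K$. By truncation, every $h$ with $\cE_\mu(h)<\infty$ is square integrable and satisfies the Poincar\'e inequality. As $\cE_\mu(x_i^p)\le p^2\EE[X_i^{2p-1}]$ for $p\ge1$, induction shows that all moments of $\mu$ are finite. Moreover, by the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:dirichlet}
\mu(h=0)\,\EE_\mu[h^2]\le\Var_\mu[h]\le K\cE_\mu(h).
\end{equation}

\subsection{An identity for the deficit}
From now until the end of Section \ref{sec:upper} we assume that $C_P(\mu)\le K$ and $\II(\mu)<\infty$. View $X\sim\mu$ as a finite set of particles, $X_i$ of which have type $i$. Give the particles independent uniform arrival times in $[0,1]$, and let $X_t\in\N^d$ count those which have arrived by time $t$. The law $\mu_t$ of $X_t$ is the $t$-thinning of $\mu$.

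Let $f:=\mu/\pi_m$ and $\Ps_tf(x):=\sum_yf(x+y)\pi_{tm}(y)$. The law of $(X_t)_{t\in[0,1]}$ has density $f(X_1)$ with respect to the law of the Poisson process with rates $m$. Hence $\mu_t=(\Ps_{1-t}f)\pi_{tm}$, and $(X_t)$ is the Markov process which jumps in direction $e_i$ at rate
\[
\lambda^i_t:=G_i(t,X_t),\qquad G_i(t,x):=m_i\frac{\Ps_{1-t}f(x+e_i)}{\Ps_{1-t}f(x)} .
\]
This is the Poisson-F\"ollmer process of \cite{KL,ALS}; see also \cite{Kav,CW} for its relation to thinning. Since $\mu$ has all moments, $t\mapsto\Ps_{1-t}f(x)$ is smooth and positive on $[0,1]$. With $(\mathcal F_t)$ the natural filtration, we have $\lambda_t^i=\EE[r_i(X_1)|\mathcal F_t]$, so $(\lambda_t)$ is a martingale started at $m$. The birth rates of $\mu_t$ are $tG_i(t,\cdot)$. Set
\[
J(t):=\sum_{i,j}\EE\left[\lambda_t^i\lambda_t^j\,\phi\left(\frac{G_i(t,X_t+e_j)}{G_i(t,X_t)}\right)\right].
\]
The next result is the $d$-dimensional form of the identity in \cite[Section 3]{ALS}.

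\begin{proposition}\label{prop:identity}
For $t\in(0,1]$,
\[
\II(\mu_t)=t\int_0^tJ(s)\diff s,\qquad \HH(\mu_t)=\int_0^t(t-s)J(s)\diff s,\qquad \delta(\mu)=\int_0^1sJ(s)\diff s .
\]
\end{proposition}

\begin{proof}
Let $\Phi(\lambda):=\HH(\pi_\lambda|\pi_m)$, so that $\II(\mu_t)=t\,\EE[\Phi(\lambda_t)]$. Differentiation gives
\[
\partial_t\log\Ps_{1-t}f=-\sum_j(G_j-m_j),\qquad \partial_tG_i=-\sum_jG_j\der_jG_i .
\]
Let $\tau_n$ be the minimum of $t$ and the time of the $n$-th jump. Only finitely many states are accessible up to time $\tau_n$, so Dynkin's formula applies:
\begin{align*}
\EE[\Phi(\lambda_{\tau_n})]&=\EE\int_0^{\tau_n}\sum_{i,j}\lambda_s^i\lambda_s^j\,\phi\left(\frac{G_i(s,X_s+e_j)}{G_i(s,X_s)}\right)\diff s,\\
\EE[\log\Ps_{1-\tau_n}f(X_{\tau_n})]&=\EE\int_0^{\tau_n}\Phi(\lambda_s)\diff s .
\end{align*}
As $n\to\infty$ the right-hand sides converge monotonically. The first left-hand side tends to $\EE[\Phi(\lambda_t)]$, because $0\le\Phi(\lambda_{\tau_n})\le\EE[\Phi(\lambda_1)|\mathcal F_{\tau_n}]$ gives uniform integrability. The second is the relative entropy of the process with respect to the Poisson process on $\mathcal F_{\tau_n}$. It increases to the relative entropy on $\mathcal F_t$, which is $\HH(\mu_t)$. The three formulas follow.
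\end{proof}

\subsection{The Poincar\'e inequality along the process}
The following lemma is the discrete version of the first step in the proof of \cite[Theorem 1]{FIL}.

\begin{lemma}\label{lem:thin}
For $t\in(0,1]$ we have $C_P(\mu_t)\le1-t+tK$.
\end{lemma}

\begin{proof}
Let $h$ be bounded. For a particle $p$ of $X$, let $\Delta_p$ be the value of $h(X_t)$ with $p$ included, minus its value with $p$ excluded. Given $X$, it is independent of the arrival time of $p$, so \eqref{eq:form} gives $\cE_{\mu_t}(h)=t\,\EE\sum_p\Delta_p^2$. By the Efron-Stein inequality,
\[
\EE\Var[h(X_t)|X]\le t(1-t)\,\EE\sum_p\Delta_p^2=(1-t)\cE_{\mu_t}(h).
\]
Removing $p$ from $X$ decreases $\bar h(X):=\EE[h(X_t)|X]$ by $t\,\EE[\Delta_p|X]$. Hence $\Var_\mu[\bar h]\le K\cE_\mu(\bar h)\le tK\cE_{\mu_t}(h)$. Adding the two bounds proves the lemma.
\end{proof}

\section{Improvement of Wu's inequality}\label{sec:upper}

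In this section we prove Theorem \ref{thm:upper}. We first thin $\mu$ until its Poincar\'e constant is bounded. A short argument then settles the case where the deficit is not small. For small deficits that argument loses a factor $\log(1/\delta(\mu))$, and Section \ref{subsec:small} removes this loss.

\subsection{Reduction to a thinned measure}
Write $\delta:=\delta(\mu)$. If $\delta=0$ then $\II(\mu)=0$ by Proposition \ref{prop:identity}, so we assume $\delta>0$. Fix $t\in(0,1/2]$ with $K_t:=1+tK<K$, and set
\[
\nu:=\mu_t,\qquad a:=tm,\qquad g:=\nu/\pi_a,\qquad Y:=X_t,\qquad Z:=X_{2t}-X_t .
\]
Both $Y$ and $Z$ have law $\nu$, and $C_P(\nu)\le K_t$. Let $\rho_i:=tG_i(t,\cdot)$ be the birth rates of $\nu$, and let $\nu_y$ be the law of $Z$ given $Y=y$. Since $(\lambda_s)$ is a martingale, $\nu_y$ has mean $\rho(y)$. Finally, for $L>0$, set
\[
s_i:=\log\frac{\rho_i}{a_i}=\der_i\log g,\qquad w:=\sum_i\EE_\nu\big[(\sqrt{\rho_i}-\sqrt{a_i})^2\big],\qquad R(L):=\sum_i\EE_\nu\big[\rho_is_i\one_{\{s_i>L\}}\big].
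\]

\begin{lemma}\label{lem:reduce}
The following hold.
\begin{enumerate}[(1)]
\item $\II(\mu)\le(\II(\nu)+\delta)/t$.
\item $\EE[\HH(\nu_Y|\nu)]\le\delta$ and $\EE[\HH(\nu_Y|\pi_{\rho(Y)})]\le\delta$.
\item $w\le 2tK\delta/\log(K/K_t)$.
\item $\EE_{\pi_a}[(\sqrt g-1)^2]\le2w$ and $\nu(g>4)\le8w$.
\item For $L\ge1$, we have $\II(\nu)\le(2+L)w+R(L)$ and $R(L)\le CK_t\,d\,e^{-L/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) follows from Proposition \ref{prop:identity}, since $\int_t^1J(s)\diff s\le\delta/t$.

The pair $(Y,Z)$ has density $\Ps_{1-2t}f(y+z)$ with respect to $\pi_a\otimes\pi_a$, so the chain rule gives $\EE[\HH(\nu_Y|\pi_a)]=\HH(\mu_{2t})-\HH(\mu_t)$. Using $Z\sim\nu$ in the first line below, and \eqref{eq:pyth} in the second,
\begin{align*}
\EE[\HH(\nu_Y|\nu)]&=\HH(\mu_{2t})-2\HH(\mu_t)=\int_0^{2t}\min\{s,2t-s\}J(s)\diff s,\\
\EE[\HH(\nu_Y|\pi_{\rho(Y)})]&=\HH(\mu_{2t})-\HH(\mu_t)-\II(\mu_t)=\int_t^{2t}(2t-s)J(s)\diff s .
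\end{align*}
Both integrals are at most $\delta$, which proves (2).

For (3), let $v(s):=\sum_i\Var\big[\sqrt{\lambda^i_s}\big]=\sum_i\big(m_i-\EE\big[\sqrt{\lambda_s^i}\big]^2\big)$, which is nondecreasing by Jensen's inequality. Apply Lemma \ref{lem:thin} to the functions $\sqrt{G_i(s,\cdot)}$ and use the first inequality in \eqref{eq:calc}. This gives $v(s)\le(1-s+sK)\,sJ(s)$, and so
\[
\delta\ge v(t)\int_t^1\frac{\diff s}{1-s+sK}\ge\frac{v(t)}{K}\log\frac K{K_t}.
\]
It remains to note that $w=2t\sum_i\sqrt{m_i}\big(\sqrt{m_i}-\EE\big[\sqrt{\lambda_t^i}\big]\big)\le2tv(t)$.

For (4), the Poincar\'e inequality for $\pi_a$ gives $\EE_{\pi_a}[(\sqrt g-1)^2]\le2\Var_{\pi_a}[\sqrt g]\le2\cE_{\pi_a}(\sqrt g)=2w$. Also $g\le4(\sqrt g-1)^2$ where $g>4$.

The first bound in (5) follows from \eqref{eq:calc}, and from $a_i\phi(e^{s_i})\le\rho_is_i$ for $s_i\ge0$. For the second, $\rho_is_i\le Ce^{-L/2}(\rho_i-a_i)^2/a_i$ where $s_i>L$. Since $\rho_i(Y)=\EE[Z_i|Y]$, we have $\Var_\nu[\rho_i]\le\Var[Z_i]\le K_ta_i$, and the bound follows.
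\end{proof}

\subsection{Small deficits}\label{subsec:small}
In this subsection we assume that
\begin{equation}\label{eq:small}
\delta\le\frac1{64}\quad\text{and}\quad w\le4\delta,\qquad\text{and we set}\quad\ell:=\log(1/\delta).
\end{equation}
The first lemma shows that the deficit controls $\II(\nu)$, apart from the contribution of very large values of $s_i$ and of $g$.

\begin{lemma}\label{lem:bulk}
Under \eqref{eq:small}, for every $B\ge1$,
\[
\II(\nu)\le CB\delta+R(4\ell)+\EE_\nu[(\log g-B\ell)_+].
\]
\end{lemma}

\begin{proof}
We have $\II(\nu)=\EE[\kappa(Y)]$, where $\kappa(y):=\HH(\pi_{\rho(y)}|\pi_a)$. Let
\[
S(y):=\{i:s_i(y)>2\},\qquad q(y):=\sum_{i\in S(y)}\rho_i(y).
\]
Since $\rho_i\le3(\sqrt{\rho_i}-\sqrt{a_i})^2$ for $i\in S$, we have $\EE[q(Y)]\le12\delta$. We fix $y$, drop it from the notation, and bound $\kappa$ in two ways.

Suppose first that $q\le\sqrt\delta$. By \eqref{eq:calc},
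\begin{equation}\label{eq:kappa}
\kappa\le4\sum_i(\sqrt{\rho_i}-\sqrt{a_i})^2+\sum_i\rho_is_i\one_{\{s_i>4\ell\}}+\sum_{i\in S}\rho_i\min\{s_i,4\ell\}.
\end{equation}
Define the following functions of $z\in\N^d$:
\[
M:=\sum_{i\in S}z_i,\qquad\Theta_1:=\one_{\{M=1\}}\sum_{i\in S}z_is_i,\qquad\Theta_2:=\frac\ell4\,M\one_{\{M\ge2\}}.
\]
As $\nu_y$ has mean $\rho$, the last sum in \eqref{eq:kappa} is at most $\EE_{\nu_y}[\Theta_1+16\Theta_2]$. We test $\Theta_1$ against $\nu$, and $\Theta_2$ against $\pi_\rho$, under which $M$ is Poisson with mean $q$:
\[
\EE_\nu[e^{\Theta_1}-1]\le\sum_{i\in S}a_ie^{s_i}=q,\qquad
\EE_{\pi_\rho}[e^{\Theta_2}-1]\le\sum_{j\ge2}\frac{(q\delta^{-1/4})^j}{j!}\le q^2\delta^{-1/2}\le q .
\]
By \eqref{eq:gibbs}, the last sum in \eqref{eq:kappa} is therefore at most $\HH(\nu_y|\nu)+16\HH(\nu_y|\pi_\rho)+17q$. Averaging with the help of Lemma \ref{lem:reduce}(2), we get
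\begin{equation}\label{eq:typical}
\EE\big[\kappa(Y)\one_{\{q(Y)\le\sqrt\delta\}}\big]\le C\delta+R(4\ell).
\end{equation}

For the remaining $y$, let $\Theta_3:=\frac1{2B}\min\{(\log g)_+,B\ell\}$. Then $e^{\Theta_3}$ is bounded both by $\max\{\sqrt g,1\}$ and by $\delta^{-1/2}$, so Lemma \ref{lem:reduce}(4) gives
\[
\EE_\nu[e^{\Theta_3}-1]\le4\,\EE_{\pi_a}|\sqrt g-1|+\delta^{-1/2}\nu(g>4)\le C\sqrt\delta .
\]
Since $\log g\le2B\Theta_3+(\log g-B\ell)_+$, it follows from \eqref{eq:pyth} and \eqref{eq:gibbs} that
\begin{align*}
\kappa\le\HH(\nu_y|\pi_a)&=\HH(\nu_y|\nu)+\EE_{\nu_y}[\log g]\\
&\le(1+2B)\HH(\nu_y|\nu)+CB\sqrt\delta+\EE_{\nu_y}[(\log g-B\ell)_+].
\end{align*}
Integrate this over the event $\{q(Y)>\sqrt\delta\}$, which has probability at most $12\sqrt\delta$, and add \eqref{eq:typical}.
\end{proof}

The large values of $g$ are handled by a second use of the Poincar\'e inequality.

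\begin{proposition}\label{prop:small}
There is a universal constant $C_1\ge1$ such that, under \eqref{eq:small}, for every $L\in[2,4\ell]$,
\[
\II(\nu)\le C_1\left(1+\frac{K_tL}{\ell}\right)\delta+C_1K_tR(L).
\]
\end{proposition}

\begin{proof}
Let $B:=\max\{2,32K_tL/\ell\}$ and $u:=B\ell/4$, and define $h:=\sqrt{\max\{\log g,u\}}-\sqrt u$. Then $(\log g-B\ell)_+\le4h^2$. Since $u>\log4$, we have $\nu(h\ne0)\le8w\le1/2$. Moreover,
\[
(\der_ih)^2\le\min\left\{\frac{s_i^2}{4u},|s_i|\right\}.
\]
Where $s_i\le L$ we use the first bound together with the last inequality in \eqref{eq:calc}, and elsewhere we use the second bound. By \eqref{eq:dirichlet},
\[
\EE_\nu[(\log g-B\ell)_+]\le8K_t\cE_\nu(h)\le8K_t\left(\frac{2+L}{B\ell}\,\II(\nu)+R(L)\right)\le\frac12\II(\nu)+8K_tR(L).
\]
Insert this into Lemma \ref{lem:bulk}. As $\II(\nu)<\infty$ and $R(4\ell)\le R(L)$, the result follows.
\end{proof}

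\subsection{Proof of Theorem \ref{thm:upper}}
Take $t=1/(2K)$, so that $K_t=3/2$. Since $K\ge2$, Lemma \ref{lem:reduce}(3) gives
\[
w\le\frac{\delta}{\log(2K/3)}\le\min\left\{4\delta,\frac{3\delta}{\log K}\right\}.
\]
If $\delta\ge1/(64d)$, we apply Lemma \ref{lem:reduce}(5) with $L=2\log(64d^2)$. Then $R(L)\le C\delta$, and so $\II(\nu)\le C(1+\log d/\log K)\delta$. If $\delta<1/(64d)$, then \eqref{eq:small} holds and $R(4\ell)\le Cd\delta^2\le C\delta$. Proposition \ref{prop:small} with $L=4\ell$ then gives $\II(\nu)\le C\delta$. In both cases we conclude by Lemma \ref{lem:reduce}(1). \qed

\section{The optimal constant in dimension one}\label{sec:one}

This section proves Theorem \ref{thm:one}. The nearly extremal measures are almost always zero, and on a rare event produce about $K/4$ particles.

\subsection{The lower bound}
Let $K>2$ and $\theta:=1-2/K$. Let $\omega$ be the negative binomial law defined by
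\[
k\,\omega(k)=\theta\left(k-\tfrac12\right)\omega(k-1),\qquad k\ge1.
\]
Summing over $k$ shows that its mean is $(K-2)/4$. For $\eps\in(0,1)$ let $\mu(k):=(1-\eps)\one_{\{k=0\}}+\eps\,\omega(k)$. Let $h$ be bounded, and normalized so that $h(0)=0$. The inequality $(x-y)^2\ge\frac{x^2}{2k}-\frac{y^2}{2k-1}$ gives
\[
\cE_\mu(h)=\eps\sum_{k\ge1}k\,\omega(k)\big(h(k)-h(k-1)\big)^2\ge\eps\,\frac{1-\theta}2\sum_{k\ge1}\omega(k)h(k)^2\ge\frac1K\Var_\mu[h].
\]
Thus $C_P(\mu)\le K$. Now let $\eps\to0$. Both $m$ and $r(0)$ are of order $\eps$, while $r(k)=\theta(k+\frac12)$ for $k\ge1$. Since $\II(\mu)=\sum_{k\ge1}k\mu(k)\log(r(k-1)/m)$, we find
\[
\II(\mu)=\eps\log\frac1\eps\sum_{k\ge2}k\,\omega(k)+O(\eps),\qquad
\HH(\mu)=\eps\log\frac1\eps\sum_{k\ge2}(k-1)\omega(k)+O(\eps).
\]
Hence $\II(\mu)/\delta(\mu)$ tends to the mean of $\omega$ conditioned on $\{k\ge2\}$, which is at least $(K-2)/4$.

\subsection{The matching upper bound}
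Fix $\eps\in(0,1/2)$ and $\beta\ge1$. We use the setting of Section \ref{sec:upper} with $d=1$ and $t=\beta/K$, so that $K_t=1+\beta$. We claim that, once $K$ is large in terms of $\eps$ and $\beta$,
\begin{equation}\label{eq:claim}
\II(\nu)\le\left(\frac{1+C\eps}{4}K_t+C_\eps\right)\delta,
\end{equation}
where $C_\eps$ depends only on $\eps$. By Lemma \ref{lem:reduce}(1) this gives
\[
\limsup_{K\to\infty}\frac{\Lambda(1,K)}K\le\frac{1+C\eps}4\cdot\frac{1+\beta}\beta+\frac{C_\eps+1}\beta .
\]
Letting $\beta\to\infty$ and then $\eps\to0$ completes the proof of Theorem \ref{thm:one}.

We turn to \eqref{eq:claim}. By Lemma \ref{lem:reduce}(3), $w/\delta\to0$ as $K\to\infty$, uniformly in $\mu$. Given $\delta_0>0$, Lemma \ref{lem:reduce}(5) provides $L=L(\beta,\delta_0)$ with $R(L)\le\delta_0$. For large $K$ it then shows that $\II(\nu)\le2\delta$ whenever $\delta\ge\delta_0$. So we may assume that $w\le\delta$, and that $\delta$ is as small as we wish in terms of $\eps$ and $\beta$. In particular, \eqref{eq:small} holds.

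We will need higher moments. Let $F(z):=(\sqrt z-\sqrt{2a})_+$. Then $\nu(F\ne0)\le1/2$ by Markov's inequality, and $z(F(z)-F(z-1))^2\le1$. By \eqref{eq:dirichlet}, $\EE_\nu[F^{2p}]\le2K_tp^2\,\EE_\nu[F^{2p-2}]$ for integers $p\ge1$. Since $F^{2p}$ is convex and $\rho(Y)=\EE[Z|Y]$, we obtain
\begin{equation}\label{eq:moments}
\EE[F(\rho(Y))^{2p}]\le\EE[F(Z)^{2p}]\le(2K_t)^p(p!)^2 .
\end{equation}
Let $\alpha:=1/(8C_1)$, with $C_1$ as in Proposition \ref{prop:small}. There are three cases.

\emph{Case 1: $a\ge\delta^\alpha$.} Take $L:=2\alpha\ell$, which is at least $3$ for small $\delta$. Where $s>L$ we have $\rho\ge\delta^{-\alpha}\ge1/a$ and $\rho\ge8a$, and hence $s\le2\log\rho$ and $\rho\le4F(\rho)^2$. Therefore
\[
R(L)\le2\,\EE_\nu[\rho^2\one_{\{s>L\}}]\le2\cdot4^p\delta^{\alpha(p-2)}\EE[F(\rho(Y))^{2p}].
\]
Choosing $p$ with $\alpha(p-2)\ge3$ gives $R(L)\le\delta^2$ for small $\delta$. Proposition \ref{prop:small} now yields $\II(\nu)\le(K_t/4+C)\delta$.

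\emph{Case 2: $a\le\delta^{1+\eps}$.} By Jensen's inequality and $\Var_\nu[\rho]\le K_ta$, for small $\delta$ we have
\[
\II(\nu)=\EE_\nu\left[\rho\log\frac\rho a\right]\le a\log\frac{\EE_\nu[\rho^2]}{a^2}\le a\log\left(1+\frac{K_t}a\right)\le\delta .
\]

\emph{Case 3: $\delta^{1+\eps}<a<\delta^\alpha$.} Let $j:=\lceil1/\alpha\rceil$. Then $\pi_a([j,\infty))\le a^j\le\delta$. Since $g\le2+2(\sqrt g-1)^2$, Lemma \ref{lem:reduce}(4) gives $\nu([j,\infty))\le6\delta$. Apply \eqref{eq:gibbs} to the law of $(Y,Z)$ and to $\nu\otimes\nu$, with $\Theta=(1-\eps)\ell\,\one_{\{y\ge j,\,z\ge j\}}$. By Lemma \ref{lem:reduce}(2),
\[
(1-\eps)\,\ell\,\PP[Y\ge j,Z\ge j]\le\delta+36\delta^{1+\eps}.
\]
Given $Y+Z$, the variable $Y$ is binomial with success probability $1/2$. So there is an integer $z_0\ge1/\eps$, depending only on $\eps$, such that $\PP[Y\ge j,Z\ge j\,|\,Y+Z]\ge1-\eps$ whenever $Y+Z>z_0$. It follows that
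\[
\PP[Z>z_0]\le\PP[Y+Z>z_0]\le(1+C\eps)\frac\delta\ell .
\]
The function $h(z):=(\sqrt z-\sqrt{z_0})_+$ satisfies $z(h(z)-h(z-1))^2\le\frac{1+\eps}4\one_{\{z>z_0\}}$, so \eqref{eq:dirichlet} gives
\begin{equation}\label{eq:quarter}
\EE_\nu[h^2]\le\frac{1+C\eps}4\cdot\frac{K_t\delta}{\ell}.
\end{equation}

Next we compare $\log g$ with $h^2$. We have
\[
\log g(z)\le-\log\pi_a(z)\le1+(1+\eps)\ell z+z\log z .
\]
For $z\le\delta^{-\eps}$ the right-hand side is at most $1+(1+2\eps)\ell z$. Also $h(z)^2\ge(1-\eps)^2z$ for $z\ge z_0/\eps^2$. Hence, with $B:=1+2z_0/\eps^2$,
\[
(\log g(z)-B\ell)_+\le(1+C\eps)\,\ell\,h(z)^2\qquad\text{for }z\le\delta^{-\eps}.
\]
For $z>\delta^{-\eps}$ we have $\log g(z)\le C_\eps z^2$. As $a\le1$, \eqref{eq:moments} bounds every moment of $Z$ in terms of $\beta$, so these $z$ contribute at most $\delta$ to $\EE_\nu[(\log g-B\ell)_+]$ when $\delta$ is small. Together with \eqref{eq:quarter}, this gives
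\[
\EE_\nu[(\log g-B\ell)_+]\le\frac{1+C\eps}4K_t\delta+\delta .
\]
Finally $R(4\ell)\le CK_t\delta^2\le\delta$, and \eqref{eq:claim} follows from Lemma \ref{lem:bulk}. \qed

\section{The dependence on the dimension}\label{sec:lower}

In this section we prove Theorem \ref{thm:lower}. The example is a mixture of Poisson measures, indexed by a point $W$ of a flat torus. A single particle will carry much information about $W$. Yet all the particles together will not predict any one function of $W$ too accurately in $L^2$, because the torus has no slowly varying nonconstant characters. The use of tori without short dual vectors as a source of strong Poincar\'e inequalities goes back to Khot and Naor \cite{KN}, in the context of metric embeddings.

Since $\Lambda(d,K)\ge\max\{1,(K-2)/4\}\ge K/6$, we may assume that $d$ exceeds a universal constant. We write $\MI$ for mutual information.

\subsection{The construction}
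Let $n\ge2$ and $V:=(8\pi e^3)^{n/2}$. Let $\sigma$ be the radius of the Euclidean ball in $\R^n$ of volume $1/(2V)$, and let $b:=4\pi^2\sigma^2$. By Stirling's formula, $cn\le b\le Cn$. The Minkowski-Hlawka theorem \cite[Chapter VI]{Cas} implies that, for a ball centered at the origin of volume less than $v$, some lattice of covolume $v$ has no nonzero point in the ball. So there is a lattice $\Gamma^*$ of covolume $1/V$ whose nonzero vectors have length at least $\sigma$. Let $\Gamma$ be its dual lattice. The torus $\TT:=\R^n/\Gamma$ has volume $V$, and its characters are $e^{2\pi \mathrm i\langle\xi,\cdot\rangle}$ for $\xi\in\Gamma^*$.

Let $\zeta,\zeta_1,\zeta_2,\ldots$ be independent standard Gaussian vectors in $\R^n$. For $k\ge1$, let $p_k$ be the density of $\zeta/\sqrt k$ modulo $\Gamma$, with respect to the uniform probability measure on $\TT$. Its Fourier coefficients are $e^{-2\pi^2|\xi|^2/k}$.

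\begin{lemma}\label{lem:torus}
We have $\|p_k\|_2^2\le(Ck)^{n/2}$ for all $k\ge1$. Moreover, $\TT$ can be covered by at most $e^{C_0n}$ balls of radius $\sqrt n$, where $C_0$ is universal.
\end{lemma}

\begin{proof}
The open balls of radius $\sigma/2$ around the points of $\Gamma^*$ are disjoint, and each has volume $2^{-n-1}/V$. By Jensen's inequality, the average of $e^{-4\pi^2|x|^2/k}$ over the ball around $\xi$ is at least $e^{-4\pi^2|\xi|^2/k-b/4}$. Thus
\[
\|p_k\|_2^2=\sum_{\xi\in\Gamma^*}e^{-4\pi^2|\xi|^2/k}\le2^{n+1}Ve^{b/4}\int_{\R^n}e^{-4\pi^2|x|^2/k}\diff x\le(Ck)^{n/2}.
\]
Next, $|\zeta|/\sqrt8\le\sqrt n/2$ with probability at least $1/2$. By the Cauchy-Schwarz inequality, a ball of radius $\sqrt n/2$ in $\TT$ therefore has normalized measure at least $1/(4\|p_8\|_2^2)$. A maximal set of points at mutual distances greater than $\sqrt n$ thus has at most $4\|p_8\|_2^2$ elements, and it provides the cover.
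\end{proof}

Take $n:=\lfloor(\log d)/C_0\rfloor$. By Lemma \ref{lem:torus}, subdividing if necessary, we can partition $\TT$ up to a null set into exactly $d$ cells of positive measure, with the $i$-th cell contained in a ball of radius $\sqrt n$ around a point $c_i$. Let $Q:\TT\to\{1,\ldots,d\}$ give the index of the cell. Let $W$ be uniform on $\TT$ and let $N$ be Poisson with mean
\[
A:=(K-1)b,
\]
with $W$, $N$, and the $\zeta_j$ independent. We define $\mu$ as the law of
\[
X:=\sum_{j=1}^Ne_{Q(W+\zeta_j)}\in\N^d .
\]
Given $W$, the law of $X$ is $\pi_{u(W)}$, where $u_i(W):=A\,\PP[Q(W+\zeta)=i\,|\,W]>0$. In particular $\mu$ is positive.

We will use the following observation twice. Given $N=k\ge1$, let $\bar\zeta:=\frac1k\sum_{j\le k}\zeta_j$, which has the law of $\zeta/\sqrt k$. Then
\begin{equation}\label{eq:sufficient}
\text{$X$ is a function of $W+\bar\zeta$ and of $(\zeta_j-\bar\zeta)_{j\le k}$, and the latter is independent of $(W,\bar\zeta)$.}
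\end{equation}

\subsection{The Poincar\'e constant}
\begin{lemma}\label{lem:gap}
We have $C_P(\mu)\le K$.
\end{lemma}

\begin{proof}
Let $\psi\in L^2(\TT)$ have mean zero. The conditional expectation of $\psi(W)$ given $W+\zeta/\sqrt k$ is the value of $\psi*p_k$ at that point. Since every nonzero $\xi\in\Gamma^*$ has $4\pi^2|\xi|^2\ge b$,
\[
\|\psi*p_k\|_2^2\le e^{-b/k}\|\psi\|_2^2\le\frac k{k+b}\|\psi\|_2^2 .
\]
On the event $\{N=0\}$ we have $\EE[\psi(W)|X]=0$. So, by \eqref{eq:sufficient} and Jensen's inequality,
\[
\EE\big[\EE[\psi(W)|X]^2\big]\le\EE\left[\frac N{N+b}\right]\|\psi\|_2^2\le\frac A{A+b}\|\psi\|_2^2=\left(1-\frac1K\right)\|\psi\|_2^2 .
\]
Passing to the adjoint operator, $\Var\big[\EE[h(X)|W]\big]\le(1-1/K)\Var_\mu[h]$ for every bounded $h$. On the other hand, the second expression in \eqref{eq:form} is linear in the measure, so the Poincar\'e inequality for $\pi_{u(W)}$ gives $\EE\Var[h(X)|W]\le\cE_\mu(h)$. Adding the two bounds yields $\Var_\mu[h]\le K\cE_\mu(h)$.
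\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
By Bayes' formula $r_i(X)=\EE[u_i(W)|X]$, so Jensen's inequality gives
\[
\II(\mu)\le\EE[\HH(\pi_{u(W)}|\pi_m)]=A\MI(W;Q(W+\zeta))<\infty .
\]
By the chain rule, the middle term also equals $\HH(\mu)+\MI(W;X)$. Hence $\delta(\mu)\le\MI(W;X)$. Lemma \ref{lem:gap} and \eqref{eq:improved} give $\HH(\mu)\le(\Lambda(d,K)-1)\delta(\mu)$, and therefore
\begin{equation}\label{eq:ratio}
A\MI(W;Q(W+\zeta))\le\Lambda(d,K)\MI(W;X).
\end{equation}

It remains to estimate the two mutual informations. Let $\widetilde W\in\R^n$ be a shortest representative of $W-c_{Q(W+\zeta)}$. Then $|\widetilde W|\le\sqrt n+|\zeta|$, so $\EE|\widetilde W|^2\le4n$. Given $Q(W+\zeta)$, the variables $W$ and $\widetilde W$ have the same differential entropy. Conditioning reduces entropy, and Gaussians maximize entropy for a given second moment. Hence
\[
\MI(W;Q(W+\zeta))\ge\log V-\frac n2\log(8\pi e)=n .
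\]
In the other direction, Jensen's inequality and Lemma \ref{lem:torus} give
\[
\MI\big(W;W+\zeta/\sqrt k\big)=\int p_k\log p_k\le\log\|p_k\|_2^2\le\frac n2\log(Ck).
\]
By \eqref{eq:sufficient}, it follows that $\MI(W;X)\le\frac n2\EE[\log(1+CN)]\le\frac n2\log(1+CA)$. Thus \eqref{eq:ratio} yields
\[
\Lambda(d,K)\ge\frac{2A}{\log(1+CA)} .
\]
Since $c(K-1)\log d\le A\le C(K-1)\log d$, the theorem follows. \qed

\section{Comparison with the Gaussian setting}\label{sec:gauss}

Let $\gamma$ be the standard Gaussian measure on $\R^d$, and let $\mu=f\gamma$ be centered, with $\Var_\mu[h]\le K\,\EE_\mu|\nabla h|^2$ for all smooth $h$. In our notation, \cite[Theorem 1]{FIL} states that
\[
\HH(\mu|\gamma)\le\left(1-\frac1{\Lambda_\gamma(K)}\right)\frac12\int|\nabla\log f|^2\diff\mu,\qquad\Lambda_\gamma(K):=\frac{(K-1)^2}{\phi(K)},
\]
and this constant is sharp. See \cite{ELS} for the approach to such estimates through the F\"ollmer process. Table \ref{tab} compares the two settings.

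\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
&\textbf{Poisson}&\textbf{Gaussian}\\
\hline
Fisher information&sum of entropies of $r_i$&sum of variances of $\partial_i\log f$\\
$\Lambda$ for $d=1$, $K\to\infty$&$\sim K/4$&$\sim K/\log K$\\
$\Lambda$ for fixed $K>1$, $d\to\infty$&$(\log d)^{1+o(1)}$&independent of $d$\\
\hline
\end{tabular}
\medskip
\caption{The improvement under a Poincar\'e inequality}
\label{tab}
\end{table}

The first row accounts for the difference. In the Gaussian setting, the Poincar\'e inequality applies directly to the Fisher information, and bounds it by its derivative along the flow. In the Poisson setting the same step only controls the variances of $\sqrt{r_i}$, as in Lemma \ref{lem:reduce}(3).

To repeat the Gaussian argument one needs an entropy inequality for the thinned measures. Convexity provides one. Chen and Wang \cite[Theorem 1.3]{CW} proved that every ultra-log-concave measure $\eta$ on $\N^d$ with finite mean and birth rates $r_j$ satisfies
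\[
\EE_\eta[h\log h]-\EE_\eta[h]\log\EE_\eta[h]\le\sum_j\EE_\eta\left[r_j\,h\,\phi\left(\frac{h(\cdot+e_j)}{h}\right)\right]\qquad\text{for all }h>0,
\]
and that this class is closed under thinning \cite[Proposition E.6]{CW}. If $\mu$ is ultra-log-concave, applying their inequality to the birth rates of $\mu_t$ gives $\int_0^tJ(s)\diff s\le tJ(t)$. Integrating in $t$, Proposition \ref{prop:identity} yields $\HH(\mu)\le\delta(\mu)$, which is \eqref{eq:improved} with $\Lambda=2$ in every dimension. These measures have $C_P\le1$. Theorem \ref{thm:lower} shows that no dimension-free bound survives when convexity is relaxed to $C_P\le1+\eps$, however small $\eps>0$ is.

\end{document}
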